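# Mean Dimension and the Margin of Time-Invariant Kolmogorov Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract**—*In Sprecher's form of Kolmogorov's theorem, the hidden units are the values of one function along the orbit of a translation. Replacing the translation by a homeomorphism $T$ of a compact metric space, possibly of infinite dimension, leads to superpositions*

$$f(x)=\sum_{j=1}^{m}\sum_{t\in\mathbb Z}\Phi_{t,j}\big(\xi_j(T^tx)\big)$$

*with a fixed continuous hidden layer of $m$ channels. The margin of this layer is the reciprocal of the best constant $\lambda$ for which every continuous $f$ is represented with $\sum_t\|\Phi_{t,j}\|\le\lambda\|f\|$ in each channel. For infinite minimal systems, and more generally for systems with the marker property, we prove that no hidden layer has margin above $\max\{m-2\operatorname{mdim},\,m/3\}$, where $\operatorname{mdim}$ is Gromov's mean dimension. For every system, a hidden layer that is typical in the sense of Baire has margin exactly $\max\{m-2D,0\}$, where $D$ is Meyerovitch's dynamical dimension. Under the marker property, the best margin is therefore exactly $m-2\operatorname{mdim}$ whenever $m\ge3\operatorname{mdim}$. For signals with $n$ components and $m>2n$, we give an explicit optimal hidden layer of Sprecher's form.*

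**Keywords**—Superpositions, Kolmogorov, Mean dimension, Weight sharing, Delay coordinates, Lower bounds.

## 1. INTRODUCTION

Kolmogorov's (1957) theorem, in the form for which Sprecher (1996) proposed a numerical implementation, writes each continuous function on the $n$-dimensional cube as

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q(y_q),\qquad y_q=\sum_{p=1}^n\alpha_p\psi(x_p+qa).\tag{1}$$

[The function $\psi$ of that paper was later corrected; see Köppen (2002) and Braun & Griebel (2009).] Hecht-Nielsen (1987) had read (1) as a network whose hidden layer is built once and serves every $f$. This layer also shares its weights. If $T$ is translation by $(a,\dots,a)$, then $y_q=\xi(T^qx)$ for a single function $\xi$.

The second feature suggests replacing $T$ by the passage of time. The input $x$ may then be an entire signal, or the state of a dynamical system, and the representation becomes

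$$f(x)=\sum_{j=1}^{m}\sum_{t\in\mathbb Z}\Phi_{t,j}\big(\xi_j(T^tx)\big).\tag{2}$$

For finitely many hidden units, the cost of a fixed hidden layer is known exactly. On a compact metric space of dimension $n\ge2$, Ostrand (1965) showed that $2n+1$ units suffice, and Sternfeld (1985) showed that $2n$ never do. Superpositions thus characterize dimension. In (2) the space may have infinite dimension, and the relevant invariant is the mean dimension, which counts parameters per unit of time (Gromov, 1999; Lindenstrauss & Weiss, 2000).

Earlier work on mean dimension asks whether the values $\xi_j(T^tx)$ determine $x$. Following Lindenstrauss (1999), Gutman & Tsukamoto (2020) proved that this can be arranged for a minimal system when $m>2\operatorname{mdim}$. Levin (2023) and Meyerovitch (2026) applied Kolmogorov–Ostrand covers to the problem, and Shi (2026) obtained the sharp embedding theorem in terms of Meyerovitch's dimension. For embeddings, the factor two is necessary in particular examples (Lindenstrauss & Tsukamoto, 2014), but not in every system. Sternfeld's theorem can be applied to periodic points, of which an infinite minimal system has none.

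The present paper proves a quantitative counterpart of Sternfeld's theorem for mean dimension. Kolmogorov's method with $m>2n$ terms bounds each outer function by about $\|f\|/(m-2n)$. We show that, for every system with the marker property and every $m\ge3\operatorname{mdim}$, the best possible denominator in (2) is exactly $m-2\operatorname{mdim}$. For typical hidden layers we determine the denominator for all systems and all $m$. We do not decide whether an exceptional hidden layer can outperform a typical one on a minimal system when $m<3\operatorname{mdim}$.

The existence half of these results follows the classical scheme, with the category method of Kahane (1975) and covers of the kind used in the embedding theorems. The main work lies in the converse. From Sternfeld (1985) and Levin (1990) we take the use of alternating sums with nearly cancelling projections, and of category arguments to find boxes of attainable values. Here the terms of the alternating sums are invariant measures, and they are selected by means of a countable sum theorem for sets of ergodic measures.

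## 2. MAIN RESULTS

Let $T$ be a homeomorphism of a nonempty compact metric space $X$. Let $\mathscr M$ be the set of its invariant Borel probability measures, with the weak* topology. We write $\|\cdot\|$ for the supremum norm of a function and the total variation of a measure, and put $u_+=\max\{u,0\}$.

A *hidden layer* is a map $\xi=(\xi_1,\dots,\xi_m)\in C(X,\mathbb R^m)$. Consider the numbers $\lambda>0$ such that every $f\in C(X)$ has a representation (2) with continuous outer functions satisfying

$$\sum_{t\in\mathbb Z}\|\Phi_{t,j}\|\le\lambda\|f\|,\qquad j=1,\dots,m.\tag{3}$$

The *margin* $\kappa(\xi)$ is the supremum of their reciprocals, and is zero if there is no such $\lambda$. Clearly $\kappa(\xi)\le m$. By the open mapping theorem, $\kappa(\xi)>0$ exactly when every $f$ has a representation with $\sum_{t,j}\|\Phi_{t,j}\|<\infty$.

Meyerovitch's dynamical dimension is

$$D=\sup_{\mathscr U}\ \inf_{\mathscr V}\ \sup_{\mu\in\mathscr M}\int\Big(\sum_{V\in\mathscr V}1_V-1\Big)\,d\mu,$$

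where $\mathscr U$ runs over finite open covers of $X$ and $\mathscr V$ over their finite open refinements.

The system has the *marker property* if, for each $N$, there is an open set $U$ whose iterates cover $X$ and for which $U,TU,\dots,T^{N-1}U$ are disjoint. Infinite minimal systems and their extensions have this property. The only fact about mean dimension that we need is that $D=\operatorname{mdim}(X,T)$ under the marker property (Meyerovitch, 2026, Theorem 9.2).

**THEOREM 1.** *If $(X,T)$ has the marker property, then every hidden layer with $m$ channels satisfies*

$$\kappa(\xi)\le\max\{m-2\operatorname{mdim}(X,T),\ m/3\}.$$

**THEOREM 2.** *For every $(X,T)$ and every $m\ge1$, the equality*

$$\kappa(\xi)=(m-2D)_+$$

*holds on a residual subset of $C(X,\mathbb R^m)$. In particular, a typical hidden layer represents all continuous functions with summable outer norms if and only if $m>2D$.*

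Together these characterize mean dimension by superpositions.

**COROLLARY 1.** *If $(X,T)$ has the marker property and $m\ge3\operatorname{mdim}(X,T)$, then*

$$\operatorname{mdim}(X,T)=\tfrac12\Big(m-\max_\xi\kappa(\xi)\Big).$$

For example, on an infinite minimal system of mean dimension $d\le1/3$, the best constant in (3) for a single observable is $1/(1-2d)$. The equality in Theorem 2 cannot hold for all hidden layers: if $X=[0,1]$ and both $T$ and $\xi$ are the identity, then $m=D=\kappa=1$.

The margin is estimated with two lemmas, whose proofs are in Section 5.

**LEMMA 1.** *Let $0\le d<m/2$. Suppose that for every $\rho>0$ there are an integer $R\ge1$ and closed sets $F_{t,j}$, for $0\le t<R$ and $1\le j\le m$, such that:*

*(i) two points of $F_{t,j}$ with the same value of $\xi_j\circ T^t$ are at distance less than $\rho$;*

*(ii) each point of $X$ lies outside at most $dR$ of these $mR$ sets.*

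*Then $\kappa(\xi)\ge m-2d$.*

**LEMMA 2.** *Every finite signed Borel measure $\sigma$ on $X$ satisfies*

$$\kappa(\xi)\|\sigma\|\le\sum_{j=1}^m\sup_{t\in\mathbb Z}\|(\xi_j\circ T^t)_*\sigma\|.$$

## 3. COMPUTATION OF THE HIDDEN LAYER FOR SIGNALS

Write a signal with $n$ components as a point of $X=[0,1]^{\mathbb Z}$, with $(Tx)_s=x_{s+n}$. For $p,k\ge1$ set

$$b_p=2^{p^2},\qquad\alpha_p=2^{2^{-p}-b_p},\qquad\gamma_k=(k+2)!,$$

$$\Gamma_k=\gamma_1\cdots\gamma_k,\qquad\varepsilon_k=2^{-b_{\gamma_k}},\qquad a=\sum_{k\ge1}3/\Gamma_k.$$

Give the digits $i=0,\dots,\gamma_k-1$ the weights

$$w_k(i)=\begin{cases}\varepsilon_k&\text{when }i\le\gamma_k-3,\\ \tfrac12\big(1-(\gamma_k-2)\varepsilon_k\big)&\text{when }i=\gamma_k-2,\ \gamma_k-1,\end{cases}$$

and define

$$\psi\Big(\sum_{k\ge1}\frac{i_k}{\Gamma_k}\Big)=\sum_{k\ge1}w_1(i_1)\cdots w_{k-1}(i_{k-1})\sum_{i<i_k}w_k(i),\qquad\psi(u+1)=\psi(u)+1.$$

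On $[0,1]$ this is the distribution function of a number with independent digits. All weights lie in $(0,1/2]$, so $\psi$ is continuous and strictly increasing.

**THEOREM 3.** *On this signal space every hidden layer has $\kappa(\xi)\le(m-2n)_+$. For $m>2n$, equality holds for*

$$\xi_j(T^tx)=\sum_{p=1}^\infty\alpha_p\,\psi\big(x_{nt-p}+(mp+j)a\big),\qquad j=1,\dots,m.\tag{4}$$

*Proof.* Fix a large $k$, and put $B=(\varepsilon_1\cdots\varepsilon_{k-1})^{-1}$. On the interval

$$E_l=\Big[\frac l{\Gamma_{k-1}},\ \frac{l+1}{\Gamma_{k-1}}-\frac2{\Gamma_k}\Big],$$

the function $\psi$ lies between $h_l/B$ and $h_l/B+\gamma_k\varepsilon_k$, where the $h_l$ are strictly increasing integers. The fractional part of $\Gamma_{k-1}a$ lies in $[3/\gamma_k,4/\gamma_k]$. Hence, for any $u$, at most one integer $i\in[0,\gamma_k/8]$ has $u+ia\notin\bigcup_lE_l$.

Put $r=\gamma_{k-1}$ and $R=\lfloor\gamma_k/(32mn)\rfloor$. Let $F_{t,j}$ be empty for $t\le r$. For $r<t<R$, let it consist of the signals for which the arguments of $\psi$ in (4) lie in $\bigcup_lE_l$ for all $p\le Q=nt+r$. For large $k$, the integers $mp+j$ that occur here are at most $\gamma_k/8$. Each coordinate $x_s$ with $-r\le s<nR$ therefore excludes $x$ from at most one of these sets. Thus $x$ misses at most $nR+r+m(r+1)=(n+o(1))R$ sets in all.

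Suppose that $x,x'\in F_{t,j}$ give the same value in (4). Let $d_p$ be the difference of the integers $h_l$ belonging to their $p$th arguments. Then $|d_p|\le B$, and

$$\Big|\sum_{p\le Q}\alpha_pd_p/B\Big|\le\gamma_k\varepsilon_k+\sum_{p>Q}\alpha_p\le3\cdot2^{-b_{Q+1}}.\tag{5}$$

The number $z=2^{b_Q}\sum_{p\le Q}\alpha_pd_p$ is an algebraic integer in the field $\mathbb Q(2^{1/2^Q})$, which has degree $2^Q$. It vanishes only if all $d_p$ vanish, because the numbers $2^{1/2^p}$ are distinct members of a power basis. Since $B\le2^{b_Q}$, its conjugates have modulus at most $2^{2b_Q}$.

If $z\ne0$, its norm is a nonzero integer, so the left side of (5) is at least $2^{-2^{Q+1}b_Q}$. This contradicts $b_{Q+1}=2^{2Q+1}b_Q$. Thus all $d_p$ vanish, and $|x_s-x'_s|<1/\Gamma_{k-1}$ for $|s|\le r$. Lemma 1 applies with every $d\in(n,m/2)$ and gives $\kappa(\xi)\ge m-2n$.

For the upper bound, the points fixed by $T^2$ form a cube of dimension $2n$. By Sternfeld's theorem, the functions $\xi_j$ and $\xi_j\circ T$ with $j\le\min\{m,2n\}$ do not represent all continuous functions on this cube. By duality, the cube carries signed measures of norm one whose images under these functions are arbitrarily small. Lemma 2 completes the proof. ∎

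## 4. GAPS AND DIMENSION

We now express $D$ through the gaps that occur in Kolmogorov's construction. The formulation is modelled on the description of dimension by partitions (see Engelking, 1978).

A *gate* is a continuous function $X\to[0,1]$. Its *gap* is the set where its value is neither $0$ nor $1$. For a finite list $g=(g_i)$ of gates we use the following terms:

- $N_g(x)$ is the number of gaps containing $x$.
- A list $h=(h_i)$ *sharpens* $g$ if $h_i=g_i$ outside the gap of $g_i$, for each $i$.
- The list $g$ *resolves* $\rho$ if, for any two points at distance at least $\rho$, some gate is $0$ at one and $1$ at the other.

Sharpening preserves resolution and does not increase $N_g$. For a compact interval $I$, let $\operatorname{ramp}_I$ be the continuous function that is $0$ to the left of $I$, $1$ to its right, and affine on $I$. All intervals are understood to have positive length.

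For an open interval $I\subset(0,1)$, let $P(g,I)$ be the set where no $g_i$ has its value in $I$. Sorting its points by the side of $I$ on which each $g_i$ falls divides it into finitely many disjoint closed *cells*. If $g$ resolves $\rho$, the cells have diameter less than $\rho$.

**LEMMA 3.**

*(a) For each list $g$ there is $\rho>0$ such that, whenever $e$ resolves $\rho$, some sharpening $h$ of $g$ satisfies $N_h\le N_e$.*

*(b) $D=\sup_{\rho>0}\inf_e\sup_{\mu\in\mathscr M}\int N_e\,d\mu$, where $e$ runs over the lists resolving $\rho$.*

*(c) If $d>D$, each list has a sharpening $h$ such that $\sum_{t=0}^{R-1}N_h\circ T^t\le dR$ for some $R\ge1$.*

*Proof.* (a) Take $\rho$ below all the distances between $g_i^{-1}(0)$ and $g_i^{-1}(1)$, and take disjoint open intervals $I_i\subset(0,1)$. Let $h_i$ be $1$ on $g_i^{-1}(1)$ and on the cells of $P(e,I_i)$ that meet it. Let it be $0$ on $g_i^{-1}(0)$ and on the other cells. Extend it by Urysohn's lemma. A value of a gate of $e$ lies in at most one $I_i$, so $N_h\le N_e$.

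(b) Let $\mathscr V$ have mesh less than $\rho$, with a subordinate partition of unity $(\varphi_V)$. The gates $e_V=\varphi_V/\max_W\varphi_W$ resolve $\rho$, and $N_e\le\sum_V1_V-1$.

Conversely, let $e$ resolve $\rho$. For each set $S$ of indices put

$$V_S=\{x:\max_{i\notin S}e_i(x)<\min_{i\in S}e_i(x)\},$$

with $\max\varnothing=0$ and $\min\varnothing=1$. These open sets cover $X$ and have diameter at most $\rho$. Each $x$ lies in at most $N_e(x)+1$ of them. Lebesgue's number lemma now gives (b).

(c) By (a) and (b), sharpen the list so that $\sup_\mu\int N\,d\mu<d$. Compose its gates with $\operatorname{ramp}_{[1/3,2/3]}$ to obtain $h$. The function $\overline N_h$ that counts the closures of the new gaps is upper semicontinuous and satisfies the same bound. If no $R$ worked, a limit of averages along orbit segments would give $\mu\in\mathscr M$ with $\int\overline N_h\,d\mu\ge d$. ∎

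**LEMMA 4.** *Let $u_1,\dots,u_k\in C(X)$. Suppose that two points are at distance less than $\rho$ whenever all the functions $u_l\circ T^t$ agree at them. Then there is $\beta>0$ with the following property.*

*For each $l$, choose finitely many disjoint compact intervals, so that every interval of length $\beta$ in $[\min u_l,\max u_l]$ contains one of them. Then, for suitable integers $t(l,I)$, the gates $\operatorname{ramp}_I\circ u_l\circ T^{t(l,I)}$, one for each chosen interval, resolve $\rho$.*

*Proof.* By compactness there are $r$ and $\beta'>0$ such that points at distance at least $\rho$ differ by at least $\beta'$ in some $u_l\circ T^t$ with $|t|\le r$. Put $\beta=\beta'/(4r+2)$. For each $l$, assign the integers $-r,\dots,r$ cyclically to the chosen intervals, from left to right. Between two values that differ by at least $\beta'$ there is an interval with each label. ∎

## 5. PROOFS

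*Proof of Lemma 1.* Let $\|f\|\le1$, and let $\eta>0$ satisfy $\eta+2d/m<1$. Choose $\rho$ so that $f$ varies by at most $\eta$ over distances less than $\rho$. By compactness, (i) persists for points whose values differ by less than some $\delta>0$.

Take a partition of unity on $\mathbb R$ subordinate to intervals of length less than $\delta$. Multiply each member by the value of $f$ at a point of $F_{t,j}$ that $\xi_j\circ T^t$ maps into its interval, or by zero if there is no such point. The sum $\varphi_{t,j}$ has norm at most one, and $|f-\varphi_{t,j}\circ\xi_j\circ T^t|\le\eta$ on $F_{t,j}$. By (ii),

$$\Big\|f-\frac1{mR}\sum_{t,j}\varphi_{t,j}\circ\xi_j\circ T^t\Big\|\le\eta+\frac{2d}m.$$

This step uses total norm at most $1/m$ in each channel. Repeating it on the successive remainders gives (3) with $\lambda=1/(m-2d-m\eta)$. Let $\eta\to0$. ∎

*Proof of Lemma 2.* Integrate (2) against $\sigma$, apply (3), and take the supremum over $\|f\|\le1$. ∎

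The next four lemmas prepare the proof of Theorem 1. Assume the marker property and $D>0$, and fix a hidden layer with $\kappa=\kappa(\xi)>0$. After rescaling, $0\le\xi_j\le1$. Fix numbers

$$0<a_0<a_1<\min\{D,\kappa\},\qquad0<\varepsilon<\frac{a_1-a_0}{4m+5}.\tag{6}$$

**LEMMA 5.** *There is $\theta\in C(X)$ such that $\mu(\theta\notin\mathbb Z)\le\varepsilon$ and $\mu(\theta=k)\le\varepsilon$ for all $\mu\in\mathscr M$ and $k\in\mathbb Z$.*

*Proof.* Take a marker set $U$ with $N\ge2/\varepsilon$, so that $\mu(U)\le\varepsilon/2$. By compactness there are $L$ and a gate $\varphi$ vanishing outside $U$ such that each $x$ has $\varphi(T^kx)=1$ for some $0\le k\le L$. Choose disjoint open intervals $I_0,\dots,I_L\subset(0,1)$, and set

$$C_k=\{x:\varphi(T^kx)\ge\sup I_k,\ \ \varphi(T^lx)\le\inf I_l\text{ for }0\le l<k\}.$$

These sets are closed and disjoint, and $\mu(C_k)\le\mu(U)$. The complement of their union has measure at most $\sum_k\mu(\varphi\in I_k)\le\mu(U)$. Take any continuous $\theta$ equal to $k$ on $C_k$. ∎

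Put $\zeta_j=\xi_j+2\theta+Kj$, where $K$ is so large that the ranges of the $\zeta_j$ lie in disjoint intervals. For a measure $\mu$ write

$$\hat\mu=\sum_{j=1}^m(\zeta_j)_*\mu.$$

Where $\theta$ is an integer, $\zeta_j$ determines both $\theta$ and $\xi_j$. Thus, for $\mu\in\mathscr M$, the measure $\hat\mu$ has mass $m$ and no atom larger than $2\varepsilon$.

Call a set $\mathscr K$ of ergodic measures *thin* if every list of gates has a sharpening $h$ with $\int N_h\,d\mu\le a_1$ for all $\mu\in\mathscr K$. Call it *large* if it is not a countable union of thin sets.

**LEMMA 6.** *The set of all ergodic measures is large. Every large set has a large subset whose nonempty relatively open subsets are all large.*

*Proof.* Let $a_1<d<D$. By Lemma 3(b) there is a list $g^0$ such that each of its sharpenings $h$ has $\int N_h\,d\mu>d$ for some $\mu\in\mathscr M$.

Suppose that thin sets $\mathscr K_1,\mathscr K_2,\dots$ cover the ergodic measures. Obtain $g^k$ by sharpening $g^{k-1}$ for $\mathscr K_k$ and then composing with $\operatorname{ramp}_{[1/3,2/3]}$. The functions $\overline N_{g^k}$ that count closed gaps decrease with $k$. Their limit has integral at most $a_1$ for every ergodic measure, and hence for every invariant measure by ergodic decomposition. But the sets $\{\mu:\int\overline N_{g^k}\,d\mu\ge d\}$ are nonempty, compact and nested. A measure in their intersection gives a contradiction.

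For the second statement, delete all relatively open subsets that are not large. By the Lindelöf property, their union is not large. ∎

For a bounded Borel function $\varphi$, put $A_R\varphi=R^{-1}\sum_{t=0}^{R-1}\varphi\circ T^t$ and $\varphi^*=\limsup_RA_R\varphi$. Write $[\mathscr K]$ for the closed convex hull of $\mathscr K$. For a finite union $E$ of compact intervals, put $e_E=\sum_j1_E\circ\zeta_j$. Call $(\mathscr K,E)$ *admissible* if $\mathscr K$ is large and

$$\nu(e_E^*\ge\kappa)\le\varepsilon\qquad\text{for all }\nu\in[\mathscr K].$$

The next lemma says that values of substantial total mass can then be prescribed outside $E$.

**LEMMA 7.** *If $(\mathscr K,E)$ is admissible, there are disjoint compact intervals $I_1,\dots,I_M$ outside $E$ such that, for every $c\in\prod_iI_i$, some $\mu\in\overline{\mathscr K}$ satisfies*

$$\hat\mu\{c_1,\dots,c_M\}\ge a_0+4\varepsilon.$$

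*Proof.* Let $\pi:\mathbb R\to\mathbb R$ be continuous, with slope $0$ on $E$ and slope $1$ elsewhere. Let $\mathscr A$ consist of the continuous functions of finitely many of the functions $\theta\circ T^t$ and $\pi\circ\zeta_j\circ T^t$. Let $\mathscr B$ be the invariant $\sigma$-algebra generated by $\mathscr A$. The set $\{\zeta_j\notin E\}$ belongs to $\mathscr B$, and $\xi_j$ is $\mathscr B$-measurable on it.

We first show that collapsing the intervals of $E$ loses no information on $X_0=\{e_E^*<\kappa\}$. Disintegrate $\nu\in\mathscr M$ over $\mathscr B$. Let $Z\subset X_0$ be the set where the conditional measure is not a point mass. Modulo null sets, $Z$ is invariant and belongs to $\mathscr B$. There is an integrable $u$ with

$$\mathbb E(u\mid\mathscr B)=0,\qquad\mathbb E(|u|\mid\mathscr B)=1_Z.$$

Indeed, on each fiber in $Z$, take the first member of a fixed dense sequence in $C(X)$ that is not almost surely constant, subtract its mean, and normalize.

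The measure $\sigma=u\nu$ has norm $\nu(Z)$. Its restriction to $\{\zeta_j\circ T^t\notin E\}$ has zero image under $\xi_j\circ T^t$. The rest of $\sigma$ has norm $\nu(Z\cap\{\zeta_j\in E\})$, by invariance. Lemma 2 gives

$$\kappa\,\nu(Z)\le\int_Ze_E\,d\nu=\int_Ze_E^*\,d\nu,$$

so $\nu(Z)=0$. Hence $1_{X_0}\xi$ is $\mathscr B$-measurable modulo $\nu$.

We next make this recovery of $\xi$ uniform over $[\mathscr K]$. Since $\mathscr K$ is not thin, Lemma 3(a) gives $\rho>0$ such that

$$\text{every list }e\text{ resolving }\rho\text{ has }\int N_e\,d\mu>a_1\text{ for some }\mu\in\mathscr K.\tag{7}$$

Since $\kappa>0$, the functions $\xi_j\circ T^t$ separate points. Choose $\delta>0$ so that points at distance at least $\rho$ differ by more than $2\delta$ in one of them. For $w\in\mathscr A$ with $0\le w\le1$, and $H\in\mathscr A^m$, consider

$$\int\Big(1-w+\delta^{-1}\max_j|w\xi_j-H_j|\Big)\,d\nu.\tag{8}$$

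For each $\nu\in[\mathscr K]$, its infimum is at most $\varepsilon$, because $1_{X_0}$ and $1_{X_0}\xi$ can be approximated from $\mathscr A$ in $L^1(\nu)$. The expression is convex in $(w,H)$. It is continuous and affine in $\nu$, which ranges over a compact convex set. By the minimax theorem (Fan, 1953), one pair $(w,H)$ makes (8) less than $2\varepsilon$ for all $\nu\in[\mathscr K]$.

Put $G=H/\max\{w,1/2\}$. Where the integrand of (8) is less than $1/2$, we have $|\xi_j-G_j|<\delta$ for all $j$. Define

$$v_j=(\xi_j-G_j-\delta)_+-(G_j-\xi_j-\delta)_+.$$

Then $\nu(v_j\ne0)\le4\varepsilon$ on $[\mathscr K]$. If $\theta$, the $\pi\circ\zeta_j$ and the $v_j$ agree along two orbits, so does $G$, and each $\xi_j$ differs along them by at most $2\delta$. These functions therefore satisfy the hypothesis of Lemma 4.

In that lemma choose the intervals for $\theta$ away from $\mathbb Z$, and those for $v_j$ away from $0$. Choose those for $\pi\circ\zeta_j$ between its extreme values and away from the finite set $\pi(E)$. The preimages of the latter under $\pi$ are disjoint intervals $I_1,\dots,I_M$ outside $E$. By (7), invariance and (6), some $\mu\in\mathscr K$ satisfies

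$$\hat\mu\Big(\bigcup_iI_i\Big)>a_1-(4m+1)\varepsilon>a_0+4\varepsilon.$$

The same argument applies when each $I_i$ is replaced by a subinterval. Let these subintervals shrink to the points $c_i$, and take a limit of the corresponding measures. ∎

**LEMMA 8.** *Let $(\mathscr K,E)$ be admissible and let $\varepsilon'>0$. There are a Borel set $A\subset X$ and an admissible pair $(\mathscr K',E')$, with $\mathscr K'\subset\mathscr K$ and $E'\cap E=\varnothing$, such that the following holds. For every $\mu\in[\mathscr K']$ there is $\nu\in[\mathscr K]$ with*

$$\mu(A)\ge1-\varepsilon',\qquad\nu(A)\le\varepsilon',\qquad(\hat\mu\wedge\hat\nu)(E')\ge a_0-\varepsilon.$$

Here $\wedge$ denotes the minimum of two measures.

*Proof.* By Lemma 6 we may assume that all nonempty relatively open subsets of $\mathscr K$ are large. Take the intervals of Lemma 7, and put

$$W=\inf_{c\in\prod I_i}\ \max_{\mu\in\overline{\mathscr K}}\hat\mu\{c_1,\dots,c_M\}\ge a_0+4\varepsilon.$$

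Fix $\tau>0$ smaller than $\varepsilon$, $\varepsilon(\kappa-a_1)$ and $\varepsilon'a_0/(8M)$. Take a point $c$ at which the maximum is less than $W+\tau$. By compactness there are compact subintervals $I'_i\subset I_i$ containing $c_i$ such that

$$\hat\mu\Big(\bigcup_iI'_i\Big)<W+\tau\qquad\text{for all }\mu\in\overline{\mathscr K}.\tag{9}$$

Consider the finitely many vectors $w$ whose entries are multiples of $\tau/M$ in $[0,2\varepsilon]$ and whose sum is at least $W-\tau$. For each such vector, the set of $c\in\prod I'_i$ for which

$$\text{some }\nu_c\in\overline{\mathscr K}\text{ has }\hat\nu_c\{c_i\}\ge w_i\text{ for all }i\tag{10}$$

is closed. These sets cover the box, so one has interior. Fix a vector $w$ and compact intervals $J_i\subset\operatorname{int}I'_i$ such that (10) holds throughout $\prod J_i$.

Renumber so that $w_1$ is the largest entry; then $w_1\ge a_0/M$. Choose $S\subset\{2,\dots,M\}$ with $a_0\le\sum_{i\in S}w_i\le a_0+2\varepsilon$, and put $E'=\bigcup_{i\in S}J_i$.

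Let $c'$ be the center of $\prod J_i$. Choose continuous functions $h_1,h_2:\mathbb R\to[0,1]$ as follows. The function $h_1$ equals $1$ at $c'_1$ and vanishes outside $\operatorname{int}J_1$. The function $h_2$ equals $1$ on $E'$ and vanishes outside $\bigcup_{i\in S}I'_i$. Put $\varphi_k=\sum_jh_k\circ\zeta_j$.

By (9) and (10), $\int\varphi_2\,d\nu_{c'}\le\sum_{i\in S}w_i+2\tau<a_1$. Thus $\nu_{c'}$ satisfies the open conditions

$$\int\varphi_1\,d\mu>\frac{a_0}{2M},\qquad\int\varphi_2\,d\mu<a_1,\qquad\hat\mu(\operatorname{int}J_i)>w_i-\frac\varepsilon M\quad(i\in S).$$

The members of $\mathscr K$ that satisfy them therefore form a large set. By the ergodic theorem, each member has an $R$ for which

$$\int\Big(\frac{a_0}{2M}-A_R\varphi_1\Big)_+d\mu\le\tau,\qquad\int(A_R\varphi_2-a_1)_+\,d\mu\le\tau.\tag{11}$$

One value of $R$ serves a large subset $\mathscr K'$.

The inequalities (11) and $\hat\mu(J_i)\ge w_i-\varepsilon/M$ pass to $[\mathscr K']$. By the conditional Jensen inequality, (11) also holds with $\varphi_k^*$ in place of $A_R\varphi_k$. Since $e_{E'}\le\varphi_2$, Markov's inequality shows that $(\mathscr K',E')$ is admissible. It also gives $\mu(A)\ge1-\varepsilon'$ on $[\mathscr K']$ for

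$$A=\{\varphi_1^*>a_0/(4M)\}.$$

Finally, let $\mu\in[\mathscr K']$. For $i\in S$, let $\omega_i$ be the normalized restriction of $\hat\mu$ to $J_i$, or any probability measure on $J_i$ if that restriction vanishes. Fix $c_1$ at an endpoint of $J_1$. Then (9) and (10) give $\int\varphi_1\,d\nu_c\le2\tau$.

Approximate the $\omega_i$ by finitely supported probability measures on $J_i$. Average $\nu_c$ over their product, keeping the remaining coordinates fixed, and pass to a limit. This gives $\nu\in[\mathscr K]$ with

$$\hat\nu\ge\sum_{i\in S}w_i\omega_i,\qquad\int\varphi_1\,d\nu\le2\tau.$$

Consequently $(\hat\mu\wedge\hat\nu)(E')\ge a_0-\varepsilon$ and $\nu(A)\le8M\tau/a_0<\varepsilon'$. ∎

*Proof of Theorem 1.* The assertion is trivial if $\kappa=0$ or $D=0$, so we keep the setting (6). Fix $L\ge1$. Start with the set $\mathscr K_0$ of all ergodic measures and $E_0=\varnothing$. Apply Lemma 8 successively with $\varepsilon'=\varepsilon/L$, obtaining $\mathscr K_k$, $E_k$ and Borel sets $A^k$ for $1\le k\le L$.

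Choose $\mu_L\in\mathscr K_L$. Working downward, let $\mu_{k-1}\in[\mathscr K_{k-1}]$ be the measure that Lemma 8 assigns to $\mu_k$. Put

$$\sigma=\sum_{k=0}^L(-1)^k\mu_k.$$

With $A^0=X$ and $A^{L+1}=\varnothing$, the sets $B_k=(A^0\cap\dots\cap A^k)\setminus A^{k+1}$ are disjoint and satisfy $\mu_k(B_k)\ge1-\varepsilon$. Integrating the function equal to $(-1)^k$ on $B_k$ gives

$$\|\sigma\|\ge(L+1)(1-2\varepsilon).$$

Let $\beta_k$ be the restriction of $\hat\mu_k\wedge\hat\mu_{k-1}$ to $E_k$, and put $\beta_0=\beta_{L+1}=0$. Consecutive sets $E_k$ are disjoint, so $\hat\mu_k\ge\beta_k+\beta_{k+1}$. Moreover,

$$\hat\sigma=\sum_{k=0}^L(-1)^k(\hat\mu_k-\beta_k-\beta_{k+1}),$$

and hence $\|\hat\sigma\|\le(L+1)m-2L(a_0-\varepsilon)$.

The measure $\sigma$ is invariant, and $\xi_j$ is a Borel function of $\zeta_j$ on $\{\theta\in\mathbb Z\}$. Lemmas 2 and 5 give

$$\kappa\|\sigma\|\le\sum_j\|(\xi_j)_*\sigma\|\le\|\hat\sigma\|+2m\varepsilon(L+1).$$

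Divide by $L+1$, let $L\to\infty$, and then let $\varepsilon\to0$. We obtain $\kappa\le m-2a_0$. As $a_0$ was arbitrary in (6),

$$\kappa\le m-2\min\{D,\kappa\}.$$

Thus $\kappa\le m-2D$ or $\kappa\le m/3$. Since $D=\operatorname{mdim}(X,T)$, the theorem follows. ∎

*Proof of Theorem 2, lower bound.* Suppose that $D<d<m/2$, and fix $\rho>0$. The hidden layers that admit sets as in Lemma 1 form an open set, by compactness. We show that this set is dense. A countable intersection over $d$ and $\rho$ then gives $\kappa\ge m-2D$ on a residual set.

Given $\xi^0$ and $\delta>0$, decrease $\rho$ so that $\xi^0$ varies by less than $\delta$ over distances less than $\rho$. By Lemma 3, there is a list $g$ resolving $\rho$ with $\sum_{s=0}^{R-1}N_g\circ T^s\le dR$. Choose disjoint open intervals $I_{p,j}\subset(0,1)$ for $0\le p<R$ and $1\le j\le m$.

Choose continuous functions $\psi_{p,j}$ that take distinct constant values on the cells of $P(g,I_{p,j})$. By Tietze's theorem we can require $\|\psi_{0,j}-\xi_j^0\|<2\delta$. Scale the other functions successively so that their norms are below $\delta/R$, and so that $2\sum_{p'>p}\|\psi_{p',j}\|$ is smaller than every difference between two cell values of $\psi_{p,j}$. Put

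$$\xi_j=\sum_{p=0}^{R-1}\psi_{p,j}\circ T^{-p},\qquad F_{t,j}=\{x:T^{t-p}x\in P(g,I_{p,j})\text{ for }0\le p\le t\}.$$

Then $\|\xi_j-\xi_j^0\|<3\delta$. On $F_{t,j}$, the value $\xi_j(T^tx)$ determines successively the cells of $T^tx,T^{t-1}x,\dots,x$. This gives (i).

If $x\notin F_{t,j}$, then $g_i(T^sx)\in I_{t-s,j}$ for some $i$ and some $0\le s\le t$. Each pair $(s,i)$ accounts for at most one pair $(t,j)$. This gives (ii). ∎

*Proof of Theorem 2, upper bound.* We may assume that $D>0$ and that some hidden layer $\zeta$ has positive margin. Then the functions $\zeta_j\circ T^t$ separate points.

Let $D'<D$. By Lemma 3(b), choose $\rho$ so that every list resolving $\rho$ has $\int N\,d\mu>D'$ for some invariant $\mu$. Choose intervals for the $\zeta_j$ as in Lemma 4. Let $z_j$ pass alternately from $0$ to $1$ and from $1$ to $0$ across the intervals for $\zeta_j$, affinely on each, and be locally constant elsewhere. Put $g_j=z_j\circ\zeta_j$.

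A sharpening $h_j$ of $g_j$ splits into sharpenings of the individual ramps: use $h_j$ or $1-h_j$ over the interval in question, $0$ below it and $1$ above it. Their gaps partition the gap of $h_j$. By Lemma 4 and invariance,

$$\text{every sharpening }h\text{ of }g=(g_1,\dots,g_m)\text{ has }\int N_h\,d\mu>D'\text{ for some }\mu\in\mathscr M.\tag{12}$$

In particular $D\le m$. Fix $0<\eta<D/3$ and take $D'=D-\eta$. Given $\xi^0$ and $\delta>0$, we shall find a ball within $3\delta$ of $\xi^0$ on which

$$\kappa(\xi)\,\frac{D-3\eta}{D+\eta}\le(m-2D)_++15m\eta.\tag{13}$$

Then (13) holds on a dense open set, and a sequence $\eta\to0$ finishes the proof.

*Choice of the measures.* Take a list $e$ whose resolution is so fine that $\xi^0$ varies by less than $\delta$ over the corresponding distances. By Lemma 3(c), sharpen $g$ and $e$ together so that

$$\sum_{t=0}^{R-1}(N_g+N_e)\circ T^t\le(D+\eta)R.\tag{14}$$

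Let $W_j$ be the gap of $g_j$, and let $C$ run over the cells of $P=P(e,(0,1))$. Choose a continuous $b:X\to\mathbb R^m$, constant on each cell, with $\|b_j-\xi_j^0\|\le\delta$.

Partition $\mathscr M$ into finitely many classes, within each of which the vector of all the numbers

$$\mu(C),\qquad\mu(C\cap T^{-t}W_j)\qquad(0\le t<R,\ 1\le j\le m)$$

varies by at most $\eta$ in the $\ell^1$ norm. There are a class $\mathscr K$ and a sharpening $h$ of $g$ such that

$$\text{every sharpening }h'\text{ of }h\text{ has }\int N_{h'}\,d\mu>D-\eta\text{ for some }\mu\in\mathscr K.\tag{15}$$

Otherwise we could sharpen once for each class and contradict (12). Fix $\mu_0\in\mathscr K$ with $\int N_g\,d\mu_0>D-\eta$.

*Choice of the ball and the target.* Read channel indices modulo $m$. Let $k=(t,l,\pm)$ run over the $2mR$ triples with $0\le t<R$ and $0\le l<m$. Choose disjoint compact intervals $I_k\subset(0,1)$. Let $\chi_k:[0,1]\to[-1,1]$ be continuous, vanish outside $I_k$, and map a subinterval $J_k$ affinely onto $[-1,1]$. With $\delta'=\delta/(2mR)$, the ball consists of the hidden layers

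$$\xi_j=b_j+\delta'\sum_{k=(t,l,\pm)}\chi_k\circ h_{j+l}\circ T^t+v_j,\qquad\|v_j\|<\delta'/4.\tag{16}$$

Let $s:[0,1]\to[-1,1]$ be continuous, vanish at $0$ and $1$, and equal $\pm1$ on $I_{(t,l,\pm)}$. By (14), the function

$$f=\frac1{(D+\eta)R}\sum_{t=0}^{R-1}\sum_{j=1}^ms\circ h_j\circ T^t$$

has norm at most one.

Suppose that a layer (16) represents $f$ with the bound (3), and put $\Phi_j=\sum_t\Phi_{t,j}$. Then $\|\Phi_j\|\le\lambda$, and

$$\int f\,d\mu=\sum_j\int\Phi_j(\xi_j)\,d\mu\qquad\text{for }\mu\in\mathscr M.\tag{17}$$

Let $M^+_{C,j}$ and $M^-_{C,j}$ be the maximum and minimum of $\Phi_j$ on the closed interval of radius $\delta'/4$ about $b_j(C)$. Put $\omega_{C,j}=M^+_{C,j}-M^-_{C,j}$.

*The estimate.* Fix $k=(t,l,+)$. Choose continuous functions $c_j$ with $\|c_j\|\le\delta'/4$, constant on the cells, such that $\Phi_j(b_j+c_j)=M^-_{C,j}$ on $C$. Define continuous functions $u_j:X\to\operatorname{int}J_k$ by

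$$\delta'\chi_k\big(u_{j+l}(T^tx)\big)=c_j(x)-v_j(x).$$

For small $\beta>0$, the gates $\operatorname{ramp}_{[-\beta,\beta]}(h_j-u_j)$ sharpen $h$. Their gaps $Z_j=\{|h_j-u_j|<\beta\}$ lie in $\{h_j\in J_k\}$. By (15), some $\mu\in\mathscr K$ has $\sum_j\mu(Z_j)>D-\eta$. Together with (14), this gives

$$\mu(X\setminus P)+\sum_j\mu(W_j\setminus Z_j)<2\eta,\qquad\int f\,d\mu\ge\frac{D-3\eta}{D+\eta}.\tag{18}$$

For a given $j$, discard three sets: the complement of $P$, the set $T^{-t}(W_{j+l}\setminus Z_{j+l})$, and the set where a term with $k'\ne k$ in (16) is nonzero. Since the intervals $I_{k'}$ are disjoint, the last set has measure at most $\sum_i\mu(W_i\setminus Z_i)$. The total measure discarded is therefore less than $4\eta$.

Let $x\in C$ be a remaining point. If $T^tx\notin W_{j+l}$, then $\xi_j(x)=b_j(x)+v_j(x)$, so $\Phi_j(\xi_j(x))\le M^+_{C,j}$. Otherwise $\xi_j(x)=b_j(x)+c_j(x)+O(\beta)$, so $\Phi_j(\xi_j(x))\le M^-_{C,j}+\eta\lambda$, provided that $\beta$ was chosen small enough.

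The discarded sets contribute an error of at most $8\eta\lambda$. Replacing $\mu$ by $\mu_0$ in the resulting bound contributes at most $2\eta\lambda$. Hence

$$\int\Phi_j(\xi_j)\,d\mu\le\sum_C\Big[M^+_{C,j}\,\mu_0(C)-\omega_{C,j}\,\mu_0(C\cap T^{-t}W_{j+l})\Big]+11\eta\lambda.$$

Sum over $j$, use (17) and (18), and average over $(t,l)$. With $w=A_RN_g/m$, we obtain

$$\frac{D-3\eta}{D+\eta}\le\sum_{C,j}\Big[M^+_{C,j}\,\mu_0(C)-\omega_{C,j}\int_Cw\,d\mu_0\Big]+11m\eta\lambda.$$

The same argument for $-f$ and the triples $(t,l,-)$ gives this inequality with $-M^-_{C,j}$ in place of $M^+_{C,j}$. Averaging the two inequalities and using $0\le\omega_{C,j}\le2\lambda$ yields

$$\frac{D-3\eta}{D+\eta}\le\lambda\int(m-2mw)_+\,d\mu_0+11m\eta\lambda.$$

By (14), $mw\le D+\eta$ everywhere, so

$$(m-2mw)_+\le(m-2D)_++2(D+\eta-mw).$$

Since $\int mw\,d\mu_0>D-\eta$, the last integral is at most $(m-2D)_++4\eta$. This proves (13), and with it Theorem 2. ∎

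## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\xi$, $m$ | hidden layer and its number of channels |
| $\kappa(\xi)$ | margin of the hidden layer |
| $D$, $\operatorname{mdim}$ | dynamical dimension and mean dimension |
| $\mathscr M$ | invariant probability measures |
| $N_g(x)$ | number of gaps of the list $g$ that contain $x$ |
| $P(g,I)$ | set where no gate of $g$ has its value in $I$ |
| $\hat\mu$ | sum of the distributions of $\zeta_1,\dots,\zeta_m$ under $\mu$ |
| $\overline{\mathscr K}$, $[\mathscr K]$ | closure and closed convex hull of $\mathscr K$ |
| $A_R\varphi$, $\varphi^*$ | time average of length $R$ and its upper limit |
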